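# When Diverse Client Models Make Federated Averaging Private: A Sharp Threshold for Smooth Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Several federated learning (FL) methods send each client a differently perturbed copy of the global model and add no noise afterwards. This diversity has been proposed as a privacy defense, but the perturbation must first pass through nonlinear, data-dependent local training. We determine how much worst-case privacy survives against an adversary who sees the averaged model and not the perturbations.

For independent Gaussian perturbations, we prove a Gaussian privacy guarantee, up to a small total variation error, whenever local training is Lipschitz and strongly monotone on average. The number of clients needed is logarithmic in the dimension $d$, and this dependence is necessary. For $E$ gradient steps of size $\eta$ on losses with curvature in $[m,L]$, where $\eta L<1$, we find the exact worst-case privacy of one round as $d\to\infty$ with many more than $\log d$ clients. Privacy survives exactly when

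$$E\arcsin\frac{\eta(L-m)}{2-\eta(L+m)}<\frac{\pi}{2},$$

which becomes $\eta E(L-m)<\pi$ for small steps. Above this threshold, for a fixed number of clients and $d\to\infty$, every perturbation law with bounded coordinate second moments fails on some losses in the class, even if the class is strongly convex. Finally, for convex Lipschitz losses, $n$ records and $n^2$ rounds of proximal local training, perturbing only before training attains the population risk of optimal private stochastic convex optimization.

## 1. Introduction

Federated learning [2] lets clients train a shared model without uploading their data. The shared parameters can still reveal whether a record was used [4], and sometimes the record itself [5]. The standard remedy is differential privacy (DP), obtained by adding noise to a gradient or an update after it has been computed [6, 7].

Recently, Goel et al. [1] proposed the opposite order. In their stochastic bidirectional parameter update (SBPU) scheme, the server produces a different nearby model for each client, the clients train as usual, and the results are averaged with no further perturbation. They report better accuracy and weaker attacks and state a convergence bound, but they give no formal privacy guarantee.

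This raises a question that goes beyond SBPU. Can randomness injected only *before* local training make the average private? The usual proofs do not apply. The output contains no independent additive noise, and each client's data determine how its perturbation is distorted. The density of a client's output can oscillate at arbitrarily fine scales, and there are typically far fewer clients than parameters.

**Our Contributions:** We answer this question for smooth local training, in the worst case over losses.

1. **Diversity gives privacy (Theorem 1).** Suppose that local training is $b$-Lipschitz and $a$-strongly monotone on average. Then $K$ independent Gaussian perturbations of scale $\sigma$ protect the sum nearly as well as additive Gaussian noise of scale $a\sigma\sqrt K$, once $K$ is much larger than $(b/a)^2$ times a logarithm. No bound on second derivatives of the training map is needed.
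2. **Exact constant and threshold (Theorem 2).** For local gradient descent with $\eta L<1$, as $d\to\infty$ and $K/\log d\to\infty$, training multiplies the effective noise by exactly $\min_\lambda|\mathrm{Re}(1-\eta\lambda)^E|$. The minimum is over the *complex* disc with diameter $[m,L]$. It vanishes at the threshold above. Quadratic losses retain a factor of at least $(1-\eta L)^E$ and never show this threshold.
3. **Both restrictions are necessary (Theorems 3 and 4).** Above the threshold, with $K$ fixed and $d\to\infty$, even perturbations whose coordinates grow like $d^c$, $c<1/4$, fail in a single round, whatever their law. For any amount of local training, perturbations with a joint density require $\Omega(\log d)$ distinct models. In particular, one perturbed model shared by all clients fails in high dimension.
4. **Private generalization (Theorem 5).** For convex Lipschitz losses, exact proximal clients, $n^2$ rounds and at least logarithmically many clients, the mechanism attains excess population risk $O(1/\sqrt n+\sqrt d/(n\mu))$ at Gaussian privacy level $\mu\le1$.

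## 2. Related work

Sending different models to different clients was proposed for generalization in FedMut [3], and for generalization and privacy in SBPU [1]. Analyses of private FL with several local steps [8, 9] instead use fresh noise in every step.

Closest to our question, Zhang et al. [10] ask when secure aggregation gives DP without added noise. They obtain a guarantee when the aggregate is exactly Gaussian with nonsingular covariance. Theorem 1 handles non-Gaussian aggregates produced by nonlinear training. Hyland and Tople [11] study the intrinsic privacy of SGD empirically, and Gupta et al. [12] give negative results for the intrinsic noise of zeroth-order descent.

Objective perturbation [13] also randomizes once, before optimization. Watkins and Arora [14] recently certified finite gradient descent iterates on perturbed objectives without output noise, for strongly convex generalized linear models with Lipschitz Hessians. Their argument compares Jacobian determinants. Under our assumptions a single run need not be private at all (Theorem 4), and the guarantee comes from averaging.

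Our proofs use several earlier ideas. Spreading a shift over many Gaussian variables comes from privacy amplification by iteration [15, 16]. Controlling noise to obtain an approximate coupling is also central in [17]. Those couplings either finish with additive noise or leave a residual. We remove the residual using the Gaussian Lusin approximation of Ambrosio, Bruè and Trevisan [18]. Lemma 4 is an instance of the geometry of scaled relative graphs [19]. Our lower bound uses a function of small amplitude and unit slope, in the spirit of Nash's corrugations [20]. The risk analysis in Theorem 5 follows [22].

## 3. Preliminaries

### 3.1. Overview of Federated Learning

There are $K$ clients and a public global model $w\in\mathbb R^d$. Client $i$ starts from $w+z_i$ and applies its local training map $\Phi_i:\mathbb R^d\to\mathbb R^d$. The round releases

$$w^+=S/K,\qquad S=\sum_{i=1}^K\Phi_i(w+z_i).\tag{1}$$

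We condition on data-independent training randomness, such as minibatch order, so the maps are deterministic.

Two instances are **neighbors** if they differ in one client's map and $\sup_x|\Phi_j(x)-\Phi_j'(x)|\le\Delta$. Depending on $\Delta$, this models a change of one record or of a whole client. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and TV for total variation distance.

### 3.2. Privacy Leakage in FL

The adversary sees the global models, but neither the perturbations nor the individual uploads. This covers a trusted server with private channels. It also covers clients who draw their own perturbations and use ideal secure aggregation [24].

**Privacy profile:** For neighboring instances with output laws $P,Q$, the worst-case profile is

$$\delta^*(\varepsilon)=\sup_{P,Q}\ \sup_A\ [Q(A)-e^\varepsilon P(A)].$$

It is the least $\delta$ for which $(\varepsilon,\delta)$-DP holds. In particular, $\delta^*(0)$ is the worst-case TV distance, and the best attack distinguishing two equally likely neighbors has accuracy $(1+\delta^*(0))/2$.

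**Gaussian privacy:** A pair $(P,Q)$ is $\mu$-GDP if testing $P$ against $Q$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ [21]. With $\mathsf N$ the standard normal distribution function, that Gaussian pair has profile

$$\delta_\mu(\varepsilon)=\mathsf N(-\varepsilon/\mu+\mu/2)-e^\varepsilon\mathsf N(-\varepsilon/\mu-\mu/2).$$

We set $\delta_\infty=1$. GDP is preserved by post-processing, and $T$ adaptively chosen $\mu$-GDP steps are jointly $\mu\sqrt T$-GDP [21].

We call a mechanism **$(\mu,\delta)$-private** if, for every ordered pair of neighbors, there is a law $\widetilde Q$ such that $(P,\widetilde Q)$ is $\mu$-GDP and $\mathrm{TV}(Q,\widetilde Q)\le\delta$. This implies $\delta^*(\varepsilon)\le\delta_\mu(\varepsilon)+\delta$. Replacing $Q$ by $\widetilde Q$ in each round shows that $T$ such rounds are $(\mu\sqrt T,T\delta)$-private.

## 4. Methodology

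### 4.1. Diverse Models with Gaussian Perturbations

The sign perturbations of SBPU cannot give worst-case privacy in exact arithmetic. Given the history, $S$ takes finitely many values, so a generic small shift makes the two supports disjoint. We therefore keep the order of operations in [1] and use continuous perturbations.

> **Algorithm 1: One round with Gaussian diverse models**
>
> **Input:** global model $w$, diversity scale $\sigma>0$.
>
> 1. Draw independent $Z_1,\dots,Z_K\sim\mathcal N(0,I_d)$.
> 2. Client $i$ trains from $w+\sigma Z_i$, with no further noise.
> 3. Return $w^+=K^{-1}\sum_i\Phi_i(w+\sigma Z_i)$.

The assumptions below are invariant under translation. Theorem 1 therefore still holds if SBPU's signed multiples of past global updates are added to the starting models: condition on the signs and absorb these offsets into the maps.

### 4.2. Privacy Analysis

Let $0<a\le b$. We impose two conditions on every client's map.

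**Assumption 1:** $|\Phi_i(x)-\Phi_i(y)|\le b|x-y|$ for all $x,y$.

**Assumption 2:** For $Z\sim\mathcal N(0,I_d)$ and all $x,y$,

$$\mathbb E\langle\Phi_i(x+\sigma Z)-\Phi_i(y+\sigma Z),\,x-y\rangle\ge a|x-y|^2.$$

The maps may differ between clients and need not be injective.

**Theorem 1. (Privacy from diversity)** *There is a universal constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put*

$$\ell=\log\frac{ed\,(1+\Delta/(b\sigma))}{\delta}.$$

*If $a\sqrt K>Cb\sqrt\ell$, then Algorithm 1 is $(\mu,\delta)$-private with*

$$\mu=\frac{\Delta}{\sigma\,(a\sqrt K-Cb\sqrt\ell)}.\tag{2}$$

Adding the same noise after training would give $\mu=\Delta/(\sigma\sqrt K)$.

The proof divides the unchanged clients into two blocks. Small adaptive shifts of the starting points in the first block reproduce the changed client's effect up to a tiny residual. The second block, of size $O((b/a)^2\ell)$, hides this residual: its sum is close in TV to itself plus a small independent Gaussian. All proofs are in the supplementary material.

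## 5. Results Obtained

In Sections 5.1–5.3, each client takes $E$ steps

$$x\leftarrow x-\eta\nabla f_{i,t}(x),\qquad t=0,\dots,E-1.$$

The minibatch losses belong to the class $\mathcal F(m,L)$ of $C^2$ functions with $mI\preceq\nabla^2f\preceq LI$. We fix $E$, $\eta>0$ and $m<L$, with $\eta L<1$. The value of $m$ may be negative. The profile $\delta^*$ refers to one round and to all neighboring instances of this form. Define

$$q=1-\frac{\eta(L+m)}2,\qquad \rho=\frac{\eta(L-m)}{2q}\in(0,1),\qquad\Theta=E\arcsin\rho,$$

$$a_*=q^E\min_{\zeta\in\mathbb C,\ |\zeta|\le\rho}\big|\mathrm{Re}\,(1+\zeta)^E\big|.\tag{3}$$

The argument of $1+\zeta$ ranges over $[-\arcsin\rho,\arcsin\rho]$. Hence $a_*>0$ exactly when $\Theta<\pi/2$.

### 5.1. Exact Privacy of Local Gradient Descent

**Theorem 2. (Exact profile)** *In Algorithm 1, let $d\to\infty$ and $K/\log d\to\infty$, with $\nu=\Delta/(\sigma\sqrt K)>0$ fixed. For every $\varepsilon\ge0$,*

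$$\delta^*(\varepsilon)\longrightarrow\begin{cases}\delta_{\nu/a_*}(\varepsilon),&\Theta<\pi/2,\\ 1,&\Theta\ge\pi/2.\end{cases}$$

The lower bound needs no heterogeneity. In one of its two instances, all clients use the same loss in every step. The other instance adds a linear term to one client's last minibatch loss.

| $\eta L$ | Convex, $m=0$ | Nonconvex, $m=-L$ |
|---|---|---|
| 0.5 | 4 | 2 |
| 0.1 | 29 | 15 |
| 0.01 | 312 | 157 |

*Table 1. The largest number of local steps for which $a_*>0$.*

The threshold has a geometric cause. In high dimension there is a function $y$ with nearly unit gradient and nearly zero Hessian whose value is nearly zero at typical starting points. Gradient descent treats $y$ as an ordinary coordinate, although it carries almost no noise. Each step can turn a vector through the angle $\arcsin\rho$. After a quarter turn in the $(x_1,y)$ plane, the noise has left the coordinate $x_1$.

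### 5.2. Arbitrary Perturbations Above the Threshold

The same construction defeats other perturbation laws, including correlated and zero-sum ones.

**Theorem 3. (Erasure)** *Suppose $\Theta>\pi/2$. Let $E_0$ be the least integer with $E_0\arcsin\rho>\pi/2$, and let $k=\lfloor E/E_0\rfloor\ge1$. Fix $K$, $\Delta>0$ and $0\le c<k/4$. For each $d$, fix any joint law of $(z_1,\dots,z_K)$ in (1), before the losses are chosen, such that every coordinate has second moment $O(d^{2c})$. Then $\delta^*(0)\to1$ as $d\to\infty$.*

Thus any given polynomial inflation of the perturbations is defeated by a number of local steps that does not depend on $d$.

### 5.3. Effect of the Number of Distinct Models

**Theorem 4. (Diversity is necessary)** *Divide the clients into $M$ equal groups, each sharing one perturbation. Suppose that the $M$ perturbations have a fixed joint density. For every $\Delta>0$ and every $E\ge1$,*

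$$\delta^*(0)\ge1-2\exp\!\big(-\tfrac12d(\rho/3)^{2M}\big).$$

Keeping $\delta^*(0)$ bounded away from $1$ therefore requires $M\ge\log d/(2\log(3/\rho))-O(1)$, however large the perturbations are. Together with Theorem 1 and Lemma 4, this shows that the number of distinct models needed below the threshold has order exactly $\log d$, when the other parameters are fixed.

### 5.4. Long Local Training and Generalization

Theorem 1 gives two ways to train for longer.

**Proximal clients:** Let $\Phi_i=\mathrm{prox}_{\gamma f_i}$, as in FedProx [25], with $f_i\in\mathcal F(0,L)$. Its Jacobian is $(I+\gamma\nabla^2f_i)^{-1}$, evaluated at the output. The assumptions hold with $a=1/(1+\gamma L)$ and $b=1$ for every $\gamma>0$, so there is no finite threshold.

**Bounded updates:** Suppose $\Phi_i(x)=x+h(x)$ with $|h|\le r<\sigma$. For a unit vector $u$, Gaussian integration by parts gives

$$\langle u,\partial_u\mathbb Eh(x+\sigma Z)\rangle=\sigma^{-1}\mathbb E[\langle u,h(x+\sigma Z)\rangle\langle u,Z\rangle]\ge-r/\sigma.\tag{4}$$

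So Assumption 2 holds with $a=1-r/\sigma$. For example, any number of gradient steps on convex smooth losses with $\eta L\le2$ gives a nonexpansive map. Clipping its total update to norm $r$ then gives $b=3$ and client-level sensitivity $\Delta=2r$.

Bound (4) also applies to nonsmooth losses.

**Theorem 5. (Private generalization)** *Let $n$ i.i.d. records be split equally among $K$ clients. Suppose that each record's loss is convex and $G$-Lipschitz on $\mathbb R^d$, and let $f_i$ be client $i$'s average loss. Let $\mathcal W$ be closed and convex with diameter $D$, and let $w_1\in\mathcal W$. Fix $\mu\in(0,1]$ and $\delta\in(0,1)$, and assume $K\ge C\log(edn/\delta)$ for a sufficiently large universal $C$. For suitable $\gamma,\sigma$, run $T=n^2$ rounds of*

$$w_{t+1}=\Pi_{\mathcal W}\Big[\frac1K\sum_i\mathrm{prox}_{\gamma f_i}(w_t+\sigma Z_{i,t})\Big].$$

*The whole sequence is $(\mu,\delta)$-private under replacement of one record. For $\bar w=T^{-1}\sum_{t=1}^Tw_t$, the population risk $F$ satisfies*

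$$\mathbb EF(\bar w)-\min_{\mathcal W}F=O\Big(GD\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\mu}\Big)\Big).$$

This is the rate of noisy SGD, which is minimax optimal under DP up to logarithmic factors in $1/\delta$ [22].

## 6. Conclusion and Future Work

Independent perturbations made before local training can give differential privacy with no noise added afterwards. For unclipped gradient descent on smooth losses in high dimension, this requires logarithmically many distinct models and less than a quarter turn of local training. Formula (3) gives the exact asymptotic factor by which training scales the effective noise.

Our lower bounds use constructed losses, and we do not claim that typical networks erase noise. Our guarantees assume exact arithmetic and Lipschitz training maps, which excludes plain gradient steps on ReLU networks. Extending them to discontinuous maps and reducing the number of rounds in Theorem 5 remain open.

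# Supplementary Material

## A. Proof of Theorem 1

Replace $\Phi_i(x)$ by $\Phi_i(w+\sigma x)/(b\sigma)$. This replaces $a$ by $a/b$ and $\Delta$ by $\Delta/(b\sigma)$, and leaves (2) unchanged. We may thus assume $w=0$, $\sigma=b=1$ and $0<a\le1$. Throughout, $\xi\sim\mathcal N(0,I_d)$ is independent of the $Z_i$.

### A.1. Maps close to the identity

We use the following result of [18, Theorem 4.1, with the maximal inequality in Theorem 2.2]. There is a constant $C_0$, independent of $d$, such that every Lipschitz $f:\mathbb R^d\to\mathbb R$ admits a function $g\ge0$ with

$$|f(x)-f(y)|\le|x-y|\,(g(x)+g(y))\tag{5}$$

for all $x,y$ outside a null set, and $\mathbb Eg(\xi)^2\le C_0\,\mathbb E[f(\xi)^2+|\nabla f(\xi)|^2]$.

**Lemma 1.** *Let $h:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and put $W(h)=\mathbb E[|h(\xi)|^2+\|\nabla h(\xi)\|_F^2]$. For $0<\theta\le1/4$,*

$$\mathrm{TV}(\xi-h(\xi),\xi)\le4d\theta+(C_0+1)W(h)/\theta^2.$$

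*Proof.* Apply (5) to each coordinate of $h$, obtaining $g_1,\dots,g_d$, and set $g=(\sum_jg_j^2)^{1/2}$. Then (5) holds for the vector function $h$, and $\mathbb Eg^2\le C_0W(h)$.

Let $A=\{g\le\theta,\ |h|\le\theta\}$, with the null sets removed. By Markov's inequality, $\Pr(\xi\notin A)\le(C_0+1)W(h)/\theta^2$. On $A$, the map $h$ is $2\theta$-Lipschitz. Extend it by Kirszbraun's theorem and project its values onto the ball of radius $\theta$. The result $\widetilde h$ is $2\theta$-Lipschitz, is bounded by $\theta$, and equals $h$ on $A$.

The map $U(x)=x-\widetilde h(x)$ is a bi-Lipschitz bijection. If $\varphi$ is the Gaussian density, then $U^{-1}(\xi)$ has density

$$\varphi(U(x))\,|\det\nabla U(x)|\ge\varphi(x)e^{-\theta|x|-\theta^2/2}(1-2\theta)^d\ge\varphi(x)\big(1-\theta|x|-\theta^2/2-2d\theta\big).$$

Hence

$$\mathrm{TV}(U(\xi),\xi)=\mathrm{TV}(\xi,U^{-1}(\xi))\le\theta\sqrt d+\theta^2/2+2d\theta\le4d\theta.$$

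Adding $\Pr(\xi\notin A)$ proves the lemma. ∎

### A.2. A small block hides tiny shifts

**Lemma 2.** *There is a universal $C_1$ such that, if $N\ge C_1a^{-2}\log(ed/\delta)$ and $Y=\sum_{i=1}^N\Phi_i(Z_i)$, then*

$$\mathrm{TV}(Y,Y+r)\le\delta/2\qquad\text{whenever }|r|\le r_0:=\frac{\delta^2}{32\sqrt d}.$$

*Proof.* For $u\in\mathbb R^d$, define $u_i=u_i(u)$ by

$$u_1=u,\qquad u_{i+1}=u_i-[\Phi_i(Z_i+au_i)-\Phi_i(Z_i)].$$

Each $u_i$ depends only on $u$ and $Z_1,\dots,Z_{i-1}$, and $u_i(0)=0$. For two initial values $u,u'$, Assumptions 1 and 2 give

$$\mathbb E\big[|u_{i+1}-u'_{i+1}|^2\mid Z_1,\dots,Z_{i-1}\big]\le(1-2a^2+a^2)\,|u_i-u_i'|^2.$$

Therefore

$$\mathbb E|u_{i+1}(u)-u_{i+1}(u')|^2\le(1-a^2)^i|u-u'|^2.\tag{6}$$

Take $u=t\xi$ with $t>0$, and put $h_Z(x)=u_{N+1}(tx)/t$. Telescoping gives

$$\widehat Y:=\sum_{i=1}^N\Phi_i(Z_i+au_i)=Y+t\,(\xi-h_Z(\xi)).\tag{7}$$

We compare $\widehat Y$ first with $Y$ and then with $Y+t\xi$.

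*First comparison.* Condition on $\xi$. The shift $au_i$ is a function of the earlier shifted variables $Z_j+au_j$, since the $Z_j$ can be recovered from them successively. By the chain rule and (6), the relative entropy of $(Z_i+au_i)_i$ with respect to $(Z_i)_i$ is

$$\frac{a^2}2\sum_i\mathbb E[|u_i|^2\mid\xi]\le\frac{t^2|\xi|^2}2.$$

Pinsker's inequality and averaging over $\xi$ give $\mathrm{TV}(\widehat Y,Y)\le t\sqrt d/2$.

*Second comparison.* For each $Z=(Z_i)_i$, the map $h_Z$ is Lipschitz. By (6), $\mathbb E|h_Z(\xi)|^2\le de^{-a^2N}$. Applying (6) to difference quotients and using Fatou's lemma gives $\mathbb E|\partial_jh_Z(\xi)|^2\le e^{-a^2N}$ for each $j$. Thus $\mathbb EW(h_Z)\le2de^{-a^2N}$. Conditionally on $Z$, the vector $Y$ is fixed, so Lemma 1 applies to (7).

Combining the two comparisons,

$$\mathrm{TV}(Y,Y+t\xi)\le\frac{t\sqrt d}2+4d\theta+\frac{2(C_0+1)d\,e^{-a^2N}}{\theta^2}.$$

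Choose $t=\delta/(8\sqrt d)$ and $\theta=\delta/(64d)$. For large enough $C_1$, each term is at most $\delta/16$. Since $\mathrm{TV}(t\xi,t\xi+r)\le|r|/(2t)\le\delta/8$, the triangle inequality gives

$$\mathrm{TV}(Y,Y+r)\le2\cdot\frac{3\delta}{16}+\frac\delta8=\frac\delta2.\qquad∎$$

### A.3. A large block reduces the shift

**Lemma 3.** *Let $|v|\le\Delta$, $\Lambda>0$ and $a\sqrt N>2\sqrt{2\Lambda}$. Put $s=\Delta/(aN-2\sqrt{2N\Lambda})$. There are vectors $e_i$, measurable functions of $v,Z_1,\dots,Z_{i-1}$, such that $|e_i|\le s$ and*

$$r=v-\sum_{i=1}^N[\Phi_i(Z_i+e_i)-\Phi_i(Z_i)]$$

*satisfies $\Pr(|r|>\Delta e^{-\Lambda})\le e^{-\Lambda}$.*

*Proof.* Put $H=s\sqrt{N/(2\Lambda)}$ and define

$$r_1=v,\qquad e_i=\frac{s\,r_i}{|r_i|+H},\qquad r_{i+1}=r_i-[\Phi_i(Z_i+e_i)-\Phi_i(Z_i)].$$

Then $r=r_{N+1}$. Let

$$X_i=\langle\Phi_i(Z_i+e_i)-\Phi_i(Z_i),e_i\rangle/|e_i|^2,$$

with $X_i=a$ if $e_i=0$. We have $|X_i|\le1$, and the conditional mean of $X_i$ given the past is at least $a$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\Lambda}$,

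$$\sum_iX_i\ge aN-\sqrt{2N\Lambda}.\tag{8}$$

Assume (8). If some $r_i$ is zero, then $r=0$. Otherwise write $x=|r_i|$ and $t=|e_i|=sx/(x+H)$. Since $|r_{i+1}|^2\le x^2-2txX_i+t^2$, concavity of the square root gives

$$|r_{i+1}|-x\le-tX_i+\frac{t^2}{2x}.$$

The function $\psi(x)=x+H\log x$ is increasing and concave, and $\psi'(x)=s/t$. Hence

$$\psi(|r_{i+1}|)-\psi(|r_i|)\le-sX_i+\frac{s^2}{2H}.$$

Our parameters satisfy $Ns^2/(2H)=H\Lambda$, $s\sqrt{2N\Lambda}=2H\Lambda$ and $saN=\Delta+4H\Lambda$. Summing over $i$ and using (8),

$$H\log|r|\le\psi(|r|)\le\psi(\Delta)-saN+3H\Lambda=H\log\Delta-H\Lambda.\qquad∎$$

### A.4. Completing the proof

Suppose that the neighbors differ at client $K$. Their sums can be written as $S$ and $S'=S+v$, where $v=\Phi_K'(Z_K)-\Phi_K(Z_K)$. Divide the other clients into two blocks, of sizes

$$N_1=K-1-N_2,\qquad N_2=\lceil C_1a^{-2}\log(ed/\delta)\rceil.$$

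Set $\Lambda=4\ell$. Then $\Delta e^{-\Lambda}\le r_0$ and $e^{-\Lambda}\le\delta/2$. For a large enough universal $C$, the hypothesis of the theorem implies $N_1>0$ and

$$a\sqrt{N_1}-2\sqrt{2\Lambda}\ge a\sqrt K-a\sqrt{N_2+1}-2\sqrt{8\ell}\ge a\sqrt K-C\sqrt\ell>0.$$

Conditionally on $Z_K$, apply Lemma 3 to the first block. Let $\widetilde S$ be the sum computed with the original maps $\Phi_i$, with the inputs of the first block changed to $Z_i+e_i$. Then $\widetilde S=S'-r$.

Both $S$ and $\widetilde S$ are the same function of their $K$ inputs. The inputs outside the first block have the same law in both cases. Given those inputs and the earlier inputs of the first block, the next input has law $\mathcal N(0,I)$ in one case and $\mathcal N(e_i,I)$ in the other, with $|e_i|\le s$. By adaptive composition and post-processing, $(S,\widetilde S)$ is $s\sqrt{N_1}$-GDP, and

$$s\sqrt{N_1}=\frac{\Delta}{a\sqrt{N_1}-2\sqrt{2\Lambda}}\le\mu.$$

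Finally, condition on everything outside the second block. This fixes $r$, so Lemmas 2 and 3 give

$$\mathrm{TV}(\widetilde S,S')\le\Pr(|r|>r_0)+\delta/2\le\delta.\qquad∎$$

## B. Proofs of Theorems 2 and 3

### B.1. Monotonicity below the threshold

**Lemma 4.** *If $\Theta<\pi/2$, every $E$-step gradient map with losses in $\mathcal F(m,L)$ satisfies Assumptions 1 and 2, for all $\sigma$, with $a=a_*$ and $b=q^E(1+\rho)^E$.*

*Proof.* Let $q^th_t$ be the difference between two trajectories at step $t$, with $h_0\ne0$. Since $\|I-\eta\nabla^2f-qI\|\le q\rho$, we have $|h_{t+1}-h_t|\le\rho|h_t|$. This gives the Lipschitz bound and shows that no $h_t$ vanishes.

Let $s_t=\log(|h_{t+1}|/|h_t|)$, and let $\theta_t\in[0,\pi]$ be the angle between $h_t$ and $h_{t+1}$. By the law of cosines, $|e^{s_t+\mathrm i\theta_t}-1|\le\rho$. Thus $\theta_t\le\arcsin\rho$, and $(s_t,\theta_t)$ lies in the set

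$$\{(s,\theta):|\theta|\le\pi/2,\ e^s+(1-\rho^2)e^{-s}-2\cos\theta\le0\}.$$

This set is convex, and its second inequality is equivalent to $|e^{s+\mathrm i\theta}-1|\le\rho$. The averages $\bar s,\bar\theta$ over the $E$ steps therefore satisfy $e^{\bar s+\mathrm i\bar\theta}=1+\zeta$ with $|\zeta|\le\rho$.

The angle between $h_0$ and $h_E$ is at most $E\bar\theta<\pi/2$. Hence

$$\langle q^Eh_E,h_0\rangle\ge q^Ee^{E\bar s}\cos(E\bar\theta)\,|h_0|^2=q^E\,\mathrm{Re}(1+\zeta)^E\,|h_0|^2\ge a_*|h_0|^2.$$

This pointwise bound implies Assumption 2. ∎

### B.2. Rotating the noise out of a coordinate

Write $x=(x_1,\hat x)\in\mathbb R\times\mathbb R^N$. For functions $V_0,\dots,V_{E-1}$, consider the iteration

$$x^0=x,\qquad x^{t+1}=x^t+\nabla V_t(x^t).\tag{9}$$

**Lemma 5.** *Fix $\zeta\in\mathbb C$ with $|\zeta|<\rho$, and put $\rho'=(\rho+|\zeta|)/2$. There are $C,N_0$, depending only on $E,\rho,\zeta$, with the following property. For $N\ge N_0$ and $R>0$, there are random smooth functions $V_t$ with*

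$$|V_t|\le CR^2,\qquad|\nabla V_t|\le CR,\qquad\|\nabla^2V_t\|\le\rho'$$

*everywhere, such that every fixed $x$ with $|x_1|\le R$ satisfies*

$$\mathbb E\,\big|x_1^E-\mathrm{Re}(1+\zeta)^E\,x_1\big|^2\le CR^2/\sqrt N.$$

*Here $x_1^E$ denotes the first coordinate of the $E$-th iterate of (9).*

*Proof.* By the scaling $V\mapsto R^2V(\cdot/R)$, we may take $R=1$. Choose $\beta>0$ with $(|\zeta|+\beta)(1+\beta)^2+\beta\le\rho'$. Constants below do not depend on $N$ or $x$.

*A coordinate with almost no noise.* Choose a smooth $1$-periodic function $\phi$ with

$$\int_0^1\phi=0,\qquad\int_0^1(\phi')^2=1,\qquad|\phi'|\le1+\beta.$$

A slightly mollified and rescaled triangle wave has these properties. Let $\omega=N^{-1/4}$, let $U_1,\dots,U_N$ be independent uniform phases in $[0,1]$, and define

$$y(\hat x)=\frac\omega{\sqrt N}\sum_{j=1}^N\phi(\hat x_j/\omega+U_j).$$

Everywhere, $|\nabla y|\le1+\beta$ and $\|\nabla^2y\|\le C/(\omega\sqrt N)=C\omega$. For each fixed $\hat x$, independence of the phases gives

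$$\mathbb Ey(\hat x)^2\le C\omega^2,\qquad\mathbb E\big(|\nabla y(\hat x)|^2-1\big)^2\le C/N.\tag{10}$$

*A planar rotation.* Identify $\mathbb R^2$ with $\mathbb C$, and let $g_t=(1+\zeta)^t$. The real-linear map $B_tp=\zeta(g_t/\bar g_t)\bar p$ is $|\zeta|$ times a reflection. It is therefore symmetric with norm $|\zeta|$, and $B_tg_t=\zeta g_t$.

Choose a smooth compactly supported $\chi:\mathbb R^2\to[0,1]$, equal to $1$ on $|p|\le2^{E+1}$, with

$$|p|\,|\nabla\chi(p)|+|p|^2\|\nabla^2\chi(p)\|\le\beta/2.$$

A sufficiently slowly varying function of $\log|p|$ will do. Then $Q_t(p)=\frac12\chi(p)\langle p,B_tp\rangle$ satisfies $|Q_t|+|\nabla Q_t|\le C$ and $\|\nabla^2Q_t\|\le|\zeta|+\beta$.

Set $V_t(x)=Q_t(x_1,y(\hat x))$. Its value and gradient are bounded by a constant. For large $N$, the chain rule gives

$$\|\nabla^2V_t\|\le(|\zeta|+\beta)(1+\beta)^2+C\omega\le\rho'.$$

*The trajectory.* Put $p_t=(x_1^t,y(\hat x^t))$ and $\kappa=\big||\nabla y(\hat x^0)|^2-1\big|$. Iteration (9) reads

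$$x_1^{t+1}=x_1^t+\partial_1Q_t(p_t),\qquad\hat x^{t+1}=\hat x^t+\partial_2Q_t(p_t)\,\nabla y(\hat x^t).$$

All steps have bounded length, so $\big||\nabla y(\hat x^t)|^2-1\big|\le\kappa+C\omega$. Taylor's formula for $y$ now gives

$$|p_{t+1}-p_t-\nabla Q_t(p_t)|\le C(\kappa+\omega).$$

The sequence $p_t^*=x_1g_t$ stays in $|p|\le2^E$, so it satisfies $p^*_{t+1}=p_t^*+\nabla Q_t(p_t^*)$ exactly. The maps $p\mapsto p+\nabla Q_t(p)$ are $2$-Lipschitz, and $|p_0-p_0^*|=|y(\hat x^0)|$. Therefore

$$|p_E-p_E^*|\le C\big(|y(\hat x^0)|+\kappa+\omega\big).$$

Take the first coordinate, square, and apply (10). ∎

One extra coordinate, used as a clock, turns these potentials into a single loss.

**Lemma 6.** *Let $V_0,\dots,V_{E-1}$ be smooth bounded functions on $\mathbb R^{d-1}$ with bounded gradients and $\|\nabla^2V_t\|\le\rho'<\rho$. For every $R>0$, there is $f\in\mathcal F(m,L)$ on $\mathbb R\times\mathbb R^{d-1}$ with the following property. Gradient descent on $f$ from $(x_0,x)$, with $|x_0|\le R$, has second component $q^tx^t$ at each step $t\le E$, where $x^t$ follows (9).*

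*Proof.* The numbers $c_t=\sum_{j=0}^{t-1}q^j$ are distinct and satisfy $c_0=0$ and $c_{t+1}=qc_t+1$. Choose smooth $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports, each equal to $1$ near $c_t$. For a large number $A$, define

$$f(x_0,x)=\frac{L+m}4(x_0^2+|x|^2)-\frac A\eta x_0-\sum_{t<E}\frac{q^{2t+1}}\eta\,\chi_t(x_0/A)\,V_t(x/q^t).\tag{11}$$

The Hessian of the last sum has norm at most $q\rho'/\eta+O(1/A)$. For large $A$, this is at most $q\rho/\eta=(L-m)/2$. Hence $f\in\mathcal F(m,L)$.

Suppose that the iterate at step $t$ is $(Ac_t+q^tx_0,\ q^tx^t)$. For large $A$, the function $\chi_t(\cdot/A)$ equals $1$ near its first component, and the other cutoffs vanish there. The next iterate is thus

$$\big(Ac_{t+1}+q^{t+1}x_0,\ q^{t+1}(x^t+\nabla V_t(x^t))\big).$$

Induction completes the proof. ∎

In the lower bounds we take $w=0$, since $\mathcal F(m,L)$ is invariant under translation. We also use the following observation.

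**Shifting the sum:** Adding $-\langle v,\cdot\rangle/\eta$ to one client's last minibatch loss keeps that loss in $\mathcal F(m,L)$ and changes $S$ to $S+v$. For $|v|\le\Delta$, this gives a neighboring instance.

### B.3. Proof of Theorem 2

*Upper bound.* Suppose $\Theta<\pi/2$. Apply Theorem 1 with the constants of Lemma 4 and $\delta=1/d$. Then $\ell=O(\log d+\log K)=o(K)$, so $\mu\to\nu/a_*$. Thus $\limsup\delta^*(\varepsilon)\le\delta_{\nu/a_*}(\varepsilon)$. For $\Theta\ge\pi/2$, the upper bound $1$ is trivial.

*Lower bound.* Fix $\alpha\in(a_*,q^E)$. By continuity and connectedness of the open disc, there is $\zeta$ with $|\zeta|<\rho$ and $q^E\mathrm{Re}(1+\zeta)^E=\alpha$. Apply Lemmas 5 and 6 with $N=d-2$ and $R=2\sigma\sqrt{\log d}$. Let $\Phi$ be the resulting training map, with coordinates indexed from $0$. For $z\sim\mathcal N(0,\sigma^2I_d)$, put

$$\mathcal E(z)=\Phi(z)_1-\alpha z_1,\qquad\mathcal G=\{|z_0|\le R,\ |z_1|\le R\}.$$

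Averaging Lemma 5 over $z$, we can fix the phases so that $\mathbb E[\mathcal E^2\mathbf 1_{\mathcal G}]\le CR^2/\sqrt d$.

For every starting point, (11) shows that a step multiplies coordinate $1$ by $q$ and adds a term of size at most $CR$. Thus $|\mathcal E(z)|\le C(|z_1|+R)$. Since $\Pr(\mathcal G^c)\le4d^{-2}$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathcal E^2\mathbf 1_{\mathcal G^c}]\le CR^2/d$. Altogether,

$$\mathbb E\mathcal E^2\le C\sigma^2\frac{\log d}{\sqrt d}=o(\sigma^2).$$

Give every client this loss in every step. Then

$$\frac{S_1-\mathbb ES_1}{\sigma\sqrt K}=\frac\alpha{\sqrt K}\sum_iZ_{i,1}+\frac1{\sigma\sqrt K}\sum_i\big(\mathcal E(\sigma Z_i)-\mathbb E\mathcal E\big).$$

The first term has law $\mathcal N(0,\alpha^2)$. By independence, the second has variance $o(1)$, uniformly in $K$.

For the neighbor that shifts coordinate $1$ by $\Delta$, the same statistic converges to $\mathcal N(\nu,\alpha^2)$. The profile of this Gaussian pair is attained on a half-line, so $\liminf\delta^*(\varepsilon)\ge\delta_{\nu/\alpha}(\varepsilon)$. Let $\alpha\downarrow a_*$. ∎

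### B.4. Proof of Theorem 3

Since $\pi/(2E_0)<\arcsin\rho$, there is $\zeta$ with $|\zeta|<\rho$ and $\mathrm{Re}(1+\zeta)^{E_0}=0$. Choose $c<c_1<c_2<k/4$, and put $R_j=d^{\,c_1-jc_2/k}$ for $0\le j\le k$.

By Markov's inequality, with probability tending to $1$, coordinates $0$ and $1$ of all $K$ perturbations are at most $R_0$ in absolute value.

Divide the first $kE_0$ steps into $k$ stages. In stage $j$, use Lemma 5 with $E_0$ steps, $N=d-2$, radius $R_{j-1}$ and fresh independent phases. Use $V_t=0$ for the remaining steps. All clients use the same potentials.

A client's state at the start of stage $j$ is independent of that stage's phases. If its coordinate $1$ has size at most $R_{j-1}$, then the probability that its size exceeds $R_j$ after the stage is at most

$$\frac{CR_{j-1}^2}{R_j^2\sqrt d}=Cd^{\,2c_2/k-1/2}\longrightarrow0.$$

Take a union bound over the $K$ clients and $k$ stages. Then fix phases for which the failure probability over the perturbations is at most its average. Lemma 6, with radius $R_0$, gives a single loss for which, with probability tending to $1$,

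$$|S_1|\le Kq^Ed^{\,c_1-c_2}<\Delta/2.$$

For the neighbor that shifts coordinate $1$ by $\Delta$, we have $S_1'>\Delta/2$ on the same event. Hence $\delta^*(0)\to1$. ∎

## C. Proof of Theorem 4

For $\omega>0$, give every client the first-step loss

$$f_0(x)=\frac{L+m}4|x|^2-\frac{q\rho\,\omega^2}\eta\sum_{j=1}^d\cos(x_j/\omega),$$

and the loss $(L+m)|x|^2/4$ in later steps. These losses lie in $\mathcal F(m,L)$, and

$$\Phi(x)_j=q^E\big(x_j-\rho\omega\sin(x_j/\omega)\big).$$

Let $z_g$ be the perturbation of group $g$. Put $\theta_{gj}=z_{gj}/\omega$ modulo $2\pi$, and $\omega'=q^E\omega K/M$. Consider the statistic

$$\mathcal T(S)=\frac1d\sum_{j=1}^d\cos(S_j/\omega')=\frac1d\sum_{j=1}^d\cos\Big(\sum_{g=1}^M(\theta_{gj}-\rho\sin\theta_{gj})\Big).$$

As $\omega\to0$, the Riemann–Lebesgue lemma shows that the $\theta_{gj}$ converge jointly in law to independent uniform angles. For a uniform angle $\theta$,

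$$J:=\mathbb Ee^{\mathrm i(\theta-\rho\sin\theta)}=\mathbb E[\sin\theta\,\sin(\rho\sin\theta)]\ge\frac{5\rho}{12}>\frac\rho3.$$

The equality follows by symmetry. The first inequality uses $u\sin u\ge5u^2/6$ for $|u|\le1$.

In the limit, $\mathcal T$ is therefore an average of $d$ independent variables in $[-1,1]$ with mean $J^M$. Hoeffding's inequality and the portmanteau theorem give

$$\limsup_{\omega\to0}\Pr(\mathcal T\le0)\le\exp(-dJ^{2M}/2).$$

For small $\omega$, the shift $v=\pi\omega'(1,\dots,1)$ has norm at most $\Delta$, and $\mathcal T(S+v)=-\mathcal T(S)$. Testing the sign of $\mathcal T$ gives $\delta^*(0)\ge1-2\Pr(\mathcal T\le0)$. Let $\omega\to0$. ∎

## D. Proof of Theorem 5

Choose

$$\tau=\frac DG\min\Big\{\sqrt n,\frac{n\mu}{\sqrt d}\Big\},\qquad\gamma=\frac\tau T,\qquad\sigma=\frac{8\gamma G\sqrt K}\mu.$$

**Privacy:** Each proximal map is nonexpansive and moves its argument by at most $\gamma G$. By (4), the assumptions hold with $b=1$ and $a=1/2$.

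Replacing a record changes $f_i$ by a $(2GK/n)$-Lipschitz function. The proximal objective is $1/\gamma$-strongly convex, so we may take $\Delta=2\gamma GK/n\le\sigma$.

Apply Theorem 1 with error $\delta/T$. The hypothesis on $K$ makes the bracket in (2) at least $\sqrt K/4$. Each round thus has Gaussian parameter at most

$$\frac{4\Delta}{\sigma\sqrt K}=\frac\mu n.$$

Projection is post-processing. Composition over $T=n^2$ rounds gives $(\mu,\delta)$-privacy.

**Optimization:** Let $f_i^\gamma$ be the Moreau envelope of $f_i$. It is convex and $G$-Lipschitz, it differs from $f_i$ by at most $\gamma G^2/2$, and $\mathrm{prox}_{\gamma f_i}(x)=x-\gamma\nabla f_i^\gamma(x)$. The convex function

$$\widetilde F(w)=\frac1K\sum_i\mathbb Ef_i^\gamma(w+\sigma Z)$$

therefore differs from the empirical risk by at most $G\sigma\sqrt d+\gamma G^2/2$.

The iteration is projected SGD on $\widetilde F$ with step size $\gamma$ and unbiased gradient estimate

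$$g_t=\frac1K\sum_i\Big(\nabla f_i^\gamma(w_t+\sigma Z_{i,t})-\frac\sigma\gamma Z_{i,t}\Big).$$

Its second moment is at most $2G^2+2\sigma^2d/(\gamma^2K)\le130G^2d/\mu^2$. For each $u\in\mathcal W$, convexity gives

$$\mathbb E|w_{t+1}-u|^2\le\mathbb E|w_t-u|^2-2\gamma\,\mathbb E[\widetilde F(w_t)-\widetilde F(u)]+130\gamma^2G^2d/\mu^2.$$

Sum over $t$ and apply Jensen's inequality. The expected excess empirical risk of $\bar w$ is at most

$$\frac{D^2}{2\tau}+\frac{65\tau G^2d}{n^2\mu^2}+\frac{16\tau G^2\sqrt{Kd}}{n^2\mu}+\frac{\tau G^2}{n^2}.$$

By the choice of $\tau$ and the inequality $K\le n$, this is $O\big(GD(1/\sqrt n+\sqrt d/(n\mu))\big)$.

**Generalization:** Run the algorithm on two neighboring samples with the same perturbations. Each round is nonexpansive in $w_t$, and the changed record adds at most $\Delta/K=2\gamma G/n$ to the distance between the runs. Hence $|\bar w-\bar w'|\le2\tau G/n$.

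The loss on any record therefore changes by at most $2\tau G^2/n\le2GD/\sqrt n$. Such a uniform stability bound also bounds the expected difference between population and empirical risk [23]. Finally, the expected minimum empirical risk is at most $\min_{\mathcal W}F$. Adding the optimization and generalization bounds proves the theorem. ∎
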